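# Affine Shift Autoencoders Identify Nearly Quadratically Many Concepts in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shift autoencoders (SSAEs) learn steering vectors for a language model by fitting an affine encoder and decoder to differences of embeddings. Their existing guarantee concerns an $\ell_0$ objective and allows no more varying concepts than embedding dimensions. This restriction looks unavoidable, since an affine encoder cannot read concepts in superposition. We show that it can be removed. For random concept directions in $d$ dimensions, subjected to an arbitrary invertible distortion, every global minimizer of the $\ell_1$ objective on whitened differences recovers almost all of $m\le d^{2-\varepsilon}$ equally salient concepts with vanishing error. This holds at every width of at least $m$ and over a wide range of sparsity budgets. The concepts may be locally dependent, and a constant fraction of them may change in each pair, as happens when texts are paired at random. The exponent $2$ is optimal. For unequal saliences, we show that the autoencoder concentrates on the most salient concepts, and we bound from below how many it finds. Without superposition, we prove exact recovery of binary concepts from texts paired at random within a context.

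## 1 Introduction

Language models are thought to represent many more concepts than their embeddings have dimensions (Elhage et al., 2022). An unsupervised method for finding steering vectors must therefore cope with superposition. The usual response is a sparse autoencoder whose nonlinear encoder tries to infer which concepts are present.

Joshi, Dittadi, Lachapelle and Sridhar (2025) proposed a simpler model. Their sparse shift autoencoder (SSAE) is entirely affine and is trained on differences between paired embeddings. They prove that it recovers steering vectors if the varying concepts have linearly independent directions, the width equals the number of those concepts, and an $\ell_0$ budget equals the true expected sparsity.

Their practical recipe is quite different. It uses an $\ell_1$ budget and a width unrelated to the number of concepts, and they suggest that pairs can be drawn uniformly at random from a corpus. With random pairs, every concept in the corpus varies, so linear independence fails. A single difference may even involve more concepts than dimensions, and then no encoder can invert it.

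We prove that, on whitened inputs, this recipe nevertheless works. Let $d$ be the embedding dimension, $m$ the number of varying concepts, and $k$ the typical number that change in a pair. We make three contributions:

1. For equally salient concepts and $m\le\min(k,d)^{2-\varepsilon}$, every global minimizer recovers almost all steering vectors (Theorem 1). This cannot hold once $m\ge 2d^2$ (Proposition 4).
2. For unequal saliences, the minimizers concentrate on the most salient concepts and can still recover far more than $d$ of them (Theorem 2).
3. Without superposition, recovery is exact for a class of shifts that includes dependent binary concepts, which the earlier continuity assumption excludes (Theorem 3).

> **Reading and steering.** Reading a concept means computing its value from an embedding, which is the encoder's job. Steering needs only its direction, which is a decoder column. In our setting every affine encoder reads every concept with correlation tending to $0$, while the optimal decoder steers with cosine similarity tending to $1$.

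## 2 Problem formulation

A pair of texts has embeddings $z,\tilde z\in\mathbb R^d$ and a concept shift $\delta^c\in\mathbb R^m$. Under the linear representation hypothesis,

$$\delta^z:=\tilde z-z=A\delta^c .$$

The column $A_j$ is the steering vector of concept $j$. Only $\delta^z$ is observed.

**Main goal.** We want to know whether the columns of $A$ appear in the decoder of an optimal $\ell_1$ SSAE, especially when $m\gg d$.

**Key idea.** If concept shifts are uncorrelated, whitening turns their directions into a tight frame, however many there are. An affine autoencoder built from this frame reconstructs perfectly, although its latents are mostly interference. Every other tight frame also reconstructs perfectly, so the $\ell_1$ budget must break the tie. When many concepts change at once, the interference is almost Gaussian and costs almost the same in every direction. A true concept direction is slightly cheaper, because it also carries one non-Gaussian signal. We show that this small saving determines the optimum.

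## 3 Whitened SSAEs of arbitrary width

Let $\Sigma=\mathbb E\,\delta^z\delta^{z\top}$ and $y=\Sigma^{-1/2}\delta^z$. If $\Sigma$ is singular, we work in its range. An SSAE of width $K$ computes

$$\hat\delta^c=W_e(y-b_d)+b_e\in\mathbb R^K,\qquad \hat y=W_d\hat\delta^c+b_d,$$

where the columns $q_1,\dots,q_K$ of $W_d$ have unit norm. It solves

$$\min\ \mathbb E\|y-\hat y\|_2^2\qquad\text{subject to}\qquad \mathbb E\|\hat\delta^c\|_1\le\beta. \tag{1}$$

This is the relaxed objective of Joshi et al., with their column normalization, applied to whitened inputs. We omit the layer normalization and per-sample loss weights of their implementation.

Write row $t$ of $W_e$ as $r_tu_t^\top$, with $r_t\ge0$ and $\|u_t\|=1$. Then $r_t$ is the standard deviation of latent $t$. The latent is *live* if $r_t>0$, and its *share* is $s_t=r_t/\sum_{t'}r_{t'}$.

Let $\hat v_j$ be the unit vector along $\Sigma^{-1/2}A_j$, and put

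$$\operatorname{dist}_j(u)=\min_\pm\|u\pm\hat v_j\|,\qquad \operatorname{dist}(u)=\min_j\operatorname{dist}_j(u).$$

Assign each latent to a concept nearest to its decoder column. Let $P_j$ be the total share assigned to concept $j$. Dead latents do not affect these quantities.

## 4 Identifiability analysis

We first replace linear independence by a random model of superposition.

**Assumption 1 (Concept directions).** $A=L[a_1,\dots,a_m]$, where the $a_j$ are independent and uniform on the unit sphere of $\mathbb R^d$, and $L$ is any invertible matrix.

The matrix $L$ is unknown and may make the columns of $A$ almost parallel. Differences in concept strength are absorbed into the shifts, whose law does not depend on $A$.

**Assumption 2 (Multi-concept shifts).** $\delta^c_j=\sigma_j\xi_j$, where the $\xi_j$ are independent standard Gaussians, independent of a random vector $\sigma\ge0$. For a constant $C_0$ and parameters $k\le m$ and $D$:

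1. (Size) $\mathbb E\sigma_j^2$ and $\mathbb E\sigma_j^4$ are at most $C_0k/m$.
2. (Support variability) For all $i\ne j$, $\ \mathbb P(\sigma_i^2\ge1/C_0,\ \sigma_j=0)\ge k/(C_0m)$.
3. (Local dependence) There is a graph on $[m]$ of maximum degree less than $D$ such that $\sigma_I$ and $\sigma_J$ are independent whenever $I,J$ are disjoint and joined by no edge.

Condition 2 is a quantitative form of the support condition of Joshi et al., which asks that each concept sometimes changes without each other one. Two concepts may still change together 99% of the time that either changes.

**Random pairs.** Suppose each concept occurs in a text independently with probability $p\le1/2$, with an exponentially distributed intensity. For two independent texts, each coordinate of $\delta^c$ is either zero or Laplace. A Laplace variable is a Gaussian scale mixture, so Assumption 2 holds with $k=pm$ and $D=1$.

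Put $\kappa=\min(k,d)$. We fix $\varepsilon>0$ and let $d\to\infty$ with

$$k\ge d^{1/2+\varepsilon},\qquad d^{1+\varepsilon}\le m\le\kappa^{3-\varepsilon},\qquad D=d^{o(1)}. \tag{2}$$

We write $f\lesssim g$ for $f\le C(D\log d)^Cg$, where $C$ depends only on $C_0$ and $\varepsilon$. Our basic error is

$$\eta=\frac d{\kappa^2}+\frac m{\kappa^3}+\sqrt{\frac d{\kappa m}},$$

which is polynomially small under (2).

**Theorem 1 (Identifiability in superposition).** *Suppose Assumptions 1 and 2 and (2) hold, and all $\sigma_j$ have the same marginal law. With probability $1-o(1)$ over the $a_j$, there is a budget $\beta_0=(\sqrt{2/\pi}-o(1))d$ that permits exact reconstruction and has the following properties. For every $K\ge m$, every $0<\beta\le\beta_0$, and every global minimizer of (1):*

*(a) The learned directions are true concept directions:*

$$\sum_t s_t\operatorname{dist}(q_t)^2\lesssim\eta .$$

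*(b) If also $m\le\kappa^{2-\varepsilon}$ and $\beta\ge d^2/m$, almost all concepts are learned, with almost equal shares:*

$$\sum_{j=1}^m\Big|P_j-\frac1m\Big|\lesssim\Big(\frac m{\kappa^2}\Big)^{1/4}.$$

For $k\ge d$, part (a) holds up to $d^{3-\varepsilon}$ concepts and part (b) up to $d^{2-\varepsilon}$. Any budget between $d^2/m$ and $0.79d$ works, and only an upper bound on $m$ is needed to choose the width.

**Proof sketch.** The $\ell_1$ cost of an encoder direction $u$ is $h(u)=\mathbb E|\langle u,y\rangle|$. We split the overlaps of $u$ with the concepts into a few large ones and many small ones. The small ones contribute almost the same amount for every $u$. Support variability and convexity show that the large ones save the most when they are concentrated on one concept. Comparing a minimizer with the tight frame of true concepts then gives (a).

For (b), reconstruction forces $\sum_jP_j\hat v_j\hat v_j^\top$ to be close to $I/d$. When $m\ll d^2$, the matrices $\hat v_j\hat v_j^\top$ are robustly linearly independent, so this determines the shares. Full proofs are in Appendix A.

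**Extracting steering vectors.** Latent $t$ supplies the steering vector $\Sigma^{1/2}q_t$. Its cosine with $A_j$, in the inner product defined by $\Sigma^{-1}$, is $\langle q_t,\hat v_j\rangle$. Under (b), Markov's inequality shows that all but $o(m)$ concepts have a live latent whose absolute cosine is $1-o(1)$. At $K=m$ this is recovery up to permutation and scaling, apart from $o(m)$ columns.

**Unequal concepts.** For general marginals, define

$$Y_j=\frac{d\,\sigma_j^2}{\sum_i\mathbb E\sigma_i^2},\qquad G_j=1-\mathbb E\sqrt{1+Y_j-\mathbb EY_j}.$$

We call $G_j$ the *salience* of concept $j$. It is the relative $\ell_1$ saving of a unit-variance latent made of this concept and Gaussian noise, compared with pure Gaussian noise. Order the concepts so that $G_1\ge\dots\ge G_m$, and let $\Delta_j=1-G_j/G_1$.

**Theorem 2 (Selection by salience).** *Suppose Assumptions 1 and 2 and (2) hold. Fix an integer $n\in[d\log d,m]$ and put*

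$$\eta_n=\eta+\sqrt{d/\kappa}\,\big(d/n+\Delta_n\big).$$

*With probability $1-o(1)$ there is $\beta_0=(\sqrt{2/\pi}-o(1))d$ such that the following hold for every $K\ge n$, every $0<\beta\le\beta_0$, and every global minimizer.*

*(a) $\sum_ts_t\min_j\big[\operatorname{dist}_j(q_t)^2+\Delta_j\big]\lesssim\eta_n$.*

*(b) If also $m\le d^{2-\varepsilon}$, $\eta_n\le d^{-\varepsilon}$ and $\beta\ge d^2/m$, then the number of concepts within distance $1/\log d$ of a live decoder column is $\gtrsim d/\eta_n$.*

For example, let $k\ge d$, let $m=d^a$ with $1<a<2$, and spread the saliences evenly, so that $\Delta_j\asymp(j-1)/m$. Take $n=\lceil\sqrt{dm}\rceil$. The SSAE then finds at least $d^{-o(1)}\sqrt{dm}\gg d$ concepts, and it puts almost all of its share on the top $d^{o(1)}\sqrt{dm}$. Extra width does not change this. Some balance condition is therefore necessary in Theorem 1(b).

**Exact recovery of discrete concepts.** Without superposition, we need neither random directions nor continuous shifts.

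**Theorem 3 (Exact identifiability).** *Let $A$ be injective, and let each $\delta^c_j$ have finite nonzero variance. Suppose that, conditionally on some context variable, the $\delta^c_j$ are independent, symmetric, and each nonzero with probability at most $1/2$. Let*

$$\beta_*=\sum_j\mathbb E|\delta^c_j|\big/\sqrt{\mathbb E(\delta^c_j)^2}.$$

*For $K\ge m$ and $0<\beta\le\beta_*$, every live latent of every global minimizer satisfies $q_t=u_t=\pm\hat v_j$ for some $j$. For $\beta$ sufficiently close to $\beta_*$, every concept occurs.*

Consider binary concepts that are independent given a topic, and draw two texts independently from the same topic. A concept present with probability $p$ then changes with probability $2p(1-p)\le1/2$. So the theorem applies for all concept frequencies and all dependence induced by topics.

## 5 Limits and practical consequences

**Proposition 4.**

*(a) For any symmetric law of $y$, any $K$ and any $\beta$, some global minimizer has at most $d^2$ live latents. Hence the shares in Theorem 1(b) cannot be asymptotically uniform for all minimizers when $m\ge2d^2$.*

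*(b) In the setting of Theorems 1 and 2, with probability $1-o(1)$, every affine function of $\delta^z$ has correlation $O(\sqrt{d/m})$ with every $\delta^c_j$.*

*(c) Without whitening, exact reconstruction can be strictly cheaper with wrong directions than with the true ones, already for $d=m=2$.*

Part (b) implies that the mean correlation between latents and concepts, a standard identifiability score, can tend to zero while steering becomes perfect. Part (c) shows that the freedom from geometric assumptions enjoyed by the $\ell_0$ theory does not pass to the unwhitened $\ell_1$ objective.

**Finite samples.** Theorems 1 and 2 remain true for the empirical objective and covariance from polynomially many independent pairs, each used in both orders (Appendix A.7).

**Limitations.** The superposition results are asymptotic, and recovery in them is approximate. They concern global minimizers and do not show that gradient descent finds one. They use random directions, conditionally Gaussian shifts and local dependence. We do not claim that the conditions on $k$, or the exponent $3$ in (2), are sharp. We report no experiments.

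## 6 Related work

**Identifiability from sparse shifts.** The guarantee of Joshi et al. (2025) builds on Lachapelle et al. (2023) and Xu et al. (2024). It first identifies the shifts up to an invertible linear map and then uses sparsity to remove that map. The first step is unavailable when $m>d$. Dorrell et al. (2026) characterize identifiability for nonnegative affine autoencoders, also with injective mixing.

**Sparse autoencoders and dictionary learning.** Recent guarantees in superposition use dictionaries that are well conditioned on sparse codes (Nelson et al., 2026; Peng et al., 2026). Classical local results for $\ell_1$ dictionary learning likewise assume incoherence and sparsity (Geng et al., 2011). These conditions require fewer than $d$ active concepts, whereas Theorem 1 allows a constant fraction of $m$. O'Neill et al. (2025) show that shallow encoders cannot perform optimal sparse inference. Our results show that learning the dictionary does not require accurate inference.

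**Overcomplete independent component analysis.** The closest objective to (1) is the tied linear autoencoder of Le et al. (2011). The idea of seeking non-Gaussian, nearly orthogonal directions in whitened data is older (Hyvärinen and Inki, 2002). Livezey et al. (2019) studied such methods, and their experiments suggested that linear inference recovers only moderately overcomplete dictionaries. Qu et al. (2020) analyze an $\ell_4$ objective for one column at a time, with bounded overcompleteness. To our knowledge, Theorem 1 is the first recovery guarantee for an affine $\ell_1$ autoencoder with more sources than dimensions. Moment algorithms already handle on the order of $d^2$ independent sources (De Lathauwer et al., 2007; Podosinnikova et al., 2019). Our contribution is that the autoencoder objective reaches this exponent, including for locally dependent sources.

**Proof techniques.** We use a symmetry argument of Schechtman (2006) and the colouring argument of Janson (2004). Lemma 6 rests on a mixed-norm bound of the kind studied by Raskutti et al. (2010). Treating a wide factorization as a convex problem follows Bach et al. (2008). Theorem 3 uses the sharp Khintchine inequality of Szarek (1976). Havrilla and Tkocz (2021) prove related inequalities for variables with an atom at zero.

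## 7 Conclusion

An affine SSAE can find nearly quadratically many steering vectors even though it cannot read the corresponding concepts. This gives a theoretical basis for training wide $\ell_1$ SSAEs on randomly paired texts, provided the differences are whitened. It also exposes a bias towards salient concepts that extra width does not remove. Correcting that bias, and analyzing the training dynamics, remain open.

## Appendix A: Theory

### A.1 Notation and normalization

In A.1–A.5, Assumptions 1 and 2 and (2) hold. Positive constants $c,C$ depend only on $C_0$ and $\varepsilon$, and $d$ is large. Unmarked norms are Euclidean or operator norms. Put

$$\ell=\log d,\qquad \rho=\frac d\kappa,\qquad G=\min\Big\{\frac dm,\frac{d^2}{mk}\Big\},\qquad\gamma=\frac G{\sqrt\rho}.$$

Then $G\rho=d^2/(mk)$, $\ d^{-4}\le\gamma\le d/m$, and $\eta\ge1/d$.

Let $\lambda_j=\mathbb EY_j$ and $X_j=Y_j-\lambda_j$, so that $\sum_j\lambda_j=d$. Assumption 2 gives $\sum_i\mathbb E\sigma_i^2\asymp k$. Hence, for $i\ne j$,

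$$\lambda_j\le Cd/m,\qquad \mathbb EY_j^2\le CG\rho,\qquad \mathbb P(Y_i\ge cd/k,\ Y_j=0)\ge ck/m. \tag{3}$$

Let $\bar A=[a_1,\dots,a_m]$, $\ M=\sum_j\lambda_ja_ja_j^\top$ and $v_j=M^{-1/2}a_j$. The matrix $\Sigma^{-1/2}LM^{1/2}$ is a scalar multiple of an orthogonal matrix, and (1) is invariant under orthogonal changes of coordinates. We may therefore assume

$$y=\sum_j\sqrt{Y_j}\,\xi_jv_j,\qquad \sum_j\lambda_jv_jv_j^\top=I,\qquad \hat v_j=v_j/\|v_j\|. \tag{4}$$

### A.2 Geometry of the whitened directions

**Lemma 5.** *With probability $1-o(1)$:*

1. *$\|M-I\|\le C\sqrt{d/m}$, $\ \|\bar A\|\le C\sqrt{m/d}$, and $|\langle a_i,a_j\rangle|\le C\sqrt{\ell/d}$ for $i\ne j$.*
2. *$\big|\|v_j\|^2-1\big|\le\nu$ for all $j$, where $\nu=C\big(\sqrt{\ell/m}+\max_{i,i'}|\lambda_i-\lambda_{i'}|\big)$.*
3. *For $|J|\le s_0:=\lfloor cd/\ell\rfloor$, the Gram matrix of $(v_j)_{j\in J}$ has norm at most $2$. Its off-diagonal part has norm at most $C\sqrt{|J|\ell/d}$.*

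*Proof.* Part 1 follows from the standard spherical tail bound, Bernstein's inequality and a net of the sphere.

Write $a_j=g_j/\|g_j\|$ with independent $g_j\sim N(0,I/d)$. With high probability, $\|g_j\|^2=1+O(\sqrt{\ell/d})$ for all $j$. Fix $J$ with $|J|=s\le d/\ell$, and a symmetric matrix $E$ independent of the columns $g_J$. The Hanson–Wright inequality and a $1/4$-net in $\mathbb R^s$ give

$$\big\|g_J^\top Eg_J-(\operatorname{tr}E/d)I\big\|\le C\|E\|\sqrt{s\ell/d}$$

except with probability $m^{-2s}$. Normalizing the columns preserves this bound up to a constant.

Apply this with $E=I$ and with $E=M_J^{-1}-I$, where $M_J=\sum_{j\notin J}\lambda_ja_ja_j^\top$, and take a union bound over $J$. The first choice gives $\|\bar A_J^\top\bar A_J-I\|\le C\sqrt{s\ell/d}$. Thus $\|M-M_J\|\le Cd/m$ and $\|M_J^{-1}-I\|\le C\sqrt{d/m}$. With $\alpha_J=\operatorname{tr}(M_J^{-1})/d=1+o(1)$, the second choice gives

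$$Q_J:=\bar A_J^\top M_J^{-1}\bar A_J=\bar A_J^\top\bar A_J+(\alpha_J-1)I+O\big(\sqrt{s\ell/m}\big).$$

By the Woodbury identity, the Gram matrix in part 3 equals $(Q_J^{-1}+\operatorname{diag}\lambda_J)^{-1}$. For $s\le s_0$ we have $\|Q_J-\alpha_JI\|\le C\sqrt{s\ell/d}\le1/4$. The Gram matrix is therefore at most $2I$ and within $C\sqrt{s\ell/d}$ of a diagonal matrix. This proves part 3.

For $J=\{j\}$ we have $a_j^\top a_j=1$. Also $\alpha_{\{j\}}=\alpha_\emptyset+O(1/m)$, since the update has rank one. Thus

$$\|v_j\|^2=(\alpha_\emptyset^{-1}+\lambda_j)^{-1}+O\big(\sqrt{\ell/m}\big).$$

These numbers differ from one another by at most $\nu$. By (4), their average with weights $\lambda_j/d$ is $1$. ∎

We work on this event from now on. Fix $\mu=C_1\sqrt{\ell/d}$, with $C_1$ a sufficiently large constant.

**Lemma 6.** *Let $u$ be a unit vector, $i\in[m]$, $e=\operatorname{dist}_i(u)$ and $w_j=\langle v_j,u\rangle$. Define*

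$$H=\{j:|w_j|>\mu\},\qquad z_i=w_i,\qquad z_j=\operatorname{sign}(w_j)(|w_j|-\mu)_+\quad(j\ne i).$$

*Write $z_{-i}$ for $z$ with coordinate $i$ removed. Then*

$$\sum_{j\in H}w_j^2\le2,\qquad\|z\|^2\le1+\nu,\qquad z_i^2\ge1-e^2-\nu,\qquad\|z_{-i}\|^2\le e^2+2\nu.$$

*Proof.* If $H$ had $s_0$ or more elements, Lemma 5 would give $s_0\mu^2\le2$, which is false for large $C_1$. Hence $|H|<s_0$, and Lemma 5 gives the first claim.

Sort the nonzero entries of $z$ by decreasing modulus. Let $B_0$ contain the first entry, and let $B_t$ contain those with ranks in $(2^{t-1},2^t]$. Let $O$ be the off-diagonal Gram matrix of the $v_j$. Then

$$z^\top Oz=\sum_{t\ge1}z_{B_t}^\top O\,(z_{B_t}+2z_{B_0\cup\dots\cup B_{t-1}})\le C\sqrt{\ell/d}\,\|z\|\sum_{t\ge1}2^{t/2}\|z_{B_t}\|.$$

For $t\ge2$, the ordering gives $2^{t/2}\|z_{B_t}\|\le3\|z_{B_{t-1}}\|_1$. The last sum is therefore at most $5(\|z\|_1-\|z\|_\infty)\le5\|z_{-i}\|_1$. It follows that

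$$\Big\|\sum_jz_jv_j\Big\|^2\le(1+\nu)\|z\|^2+2\mu\|z\|\|z_{-i}\|_1.$$

By the definition of $z$,

$$\|z\|^2+\mu\|z_{-i}\|_1=\Big\langle\sum_jz_jv_j,\,u\Big\rangle\le\sqrt{1+\nu}\,\|z\|+\mu\|z_{-i}\|_1 .$$

This gives the second claim. The third follows from $\langle\hat v_i,u\rangle^2\ge1-e^2$, and the fourth by subtraction. ∎

### A.3 The $\ell_1$ cost of a direction

Let $h(u)=\mathbb E|\langle u,y\rangle|$ and

$$\psi(u)=\min_j\big[\operatorname{dist}_j(u)^2+\Delta_j\big],\qquad \eta'=\eta+\nu\sqrt\rho .$$

**Lemma 7.** *With probability $1-o(1)$ there is $h_*=\sqrt{2/\pi}-o(1)$ such that, for all unit $u$ and all $i$,*

$$c\gamma\,\psi(u)\ \le\ h(u)-h_*\ \lesssim\ \gamma\eta'+G\big(\operatorname{dist}_i(u)^2+\Delta_i\big). \tag{5}$$

*Proof.* We use the notation of Lemma 6.

**Step 0: a convex gain function.** Let $\omega(x)=1+x/2-\sqrt{1+x}$ for $x\ge-1/2$. Extend $\omega''$ smoothly and nonnegatively so that it vanishes below $-1$. This extends $\omega$ to a nonnegative convex function on $\mathbb R$, with $\omega(0)=\omega'(0)=0$ and bounded derivatives of orders one to four. Define

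$$\Phi(p)=\mathbb E\,\omega(\langle p,X\rangle).$$

Then $\Phi$ is convex, $\Phi(0)=0$ and $\Phi(\mathbf e_j)=G_j$.

Put $p_j=w_j^2$, $\ p^{\rm lo}_j=\min(p_j,\mu^2)$ and $p^{\rm hi}=p-p^{\rm lo}$. The vector $p^{\rm hi}$ is supported on $H$, and $\|p^{\rm hi}\|_1\le2$. For every $p'\in[0,\mu^2]^m$, (3) and local dependence give

$$\sum_j(p'_j)^2\,\mathbb EY_j^2\le C\ell^2/k,\qquad \mathbb E\langle p',X\rangle^2\le CD\ell^2/k. \tag{6}$$

Colour the dependence graph with $D$ colours, so that each colour class is independent. For $Z\ge0$ and $t\ge0$ we have $\mathbb E\exp(-t(Z-\mathbb EZ))\le\exp(t^2\mathbb EZ^2/2)$. Hölder's inequality across colours then gives

$$\mathbb P\big(\langle p^{\rm lo},X\rangle<-1/4\big)\le\exp\big(-ck/(D\ell^2)\big)\le d^{-20}.$$

Also $\langle p^{\rm hi},X\rangle\ge-2\max_j\lambda_j\ge-1/4$ always. By (4), given $Y$, the variable $\langle u,y\rangle$ is a centered Gaussian of variance $1+\langle p,X\rangle$. Since $\mathbb EX=0$,

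$$h(u)=\sqrt{2/\pi}\,\big(1-\Phi(p)\big)+O(d^{-20}). \tag{7}$$

Let $N(j)$ be the closed neighbourhood of $j$, and write $(\Gamma\tilde p)_j=\sum_{j'\in N(j)}\tilde p_{j'}$. We have $\partial_j\Phi(\tilde p)=\mathbb E\,X_j\omega'(\langle\tilde p,X\rangle)$. The variable $X_j$ is centered and independent of the coordinates outside $N(j)$. Since $\omega'$ is bounded and Lipschitz, for $\tilde p\ge0$,

$$|\partial_j\Phi(\tilde p)|\le C\min\{d/m,\ G\rho\,(\Gamma\tilde p)_j\}. \tag{8}$$

Considering $k\le d$ and $k\ge d$ separately gives

$$|\partial_j\Phi(\tilde p)|\le CG\min\{1,\ \rho\,(\Gamma\tilde p)_j\}\qquad\text{if also }\|\tilde p\|_1\le2. \tag{9}$$

In particular, $G_1\le CG$.

**Step 1: separating large and small overlaps.** We claim that

$$|\Phi(p)-\Phi(p^{\rm hi})-\Phi(p^{\rm lo})|\lesssim G/\kappa. \tag{10}$$

Let $p'$ be $p^{\rm lo}$ with its entries on $N(H)=\bigcup_{j\in H}N(j)$ set to zero. We have $|N(H)|\le2D/\mu^2$. By (8), replacing $p^{\rm lo}$ by $p'$ in $\Phi(p)$ or in $\Phi(p^{\rm lo})$ changes the value by at most

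$$CG\rho\mu^2\sum_{j\in N(H)}\big(D\mu^2+(\Gamma p^{\rm hi})_j\big)\le CG\rho\mu^2D^2\lesssim G/\kappa.$$

The variables $U=\langle p^{\rm hi},X\rangle$ and $U'=\langle p',X\rangle$ are independent and centered. Set $\phi(x)=\mathbb E\omega(x+U')-\omega(x)$. Taylor's theorem and (6) give $|\phi'|,|\phi''|\le C\,\mathbb E(U')^2\lesssim1/k$. Therefore

$$|\Phi(p^{\rm hi}+p')-\Phi(p^{\rm hi})-\Phi(p')|=|\mathbb E\phi(U)-\phi(0)|\lesssim\frac{\min(\mathbb E|U|,\mathbb EU^2)}k\le\frac{CG}k .$$

This proves (10).

**Step 2: the large overlaps.** Write $z^2$ for the entrywise square. For $j\ne i$ we have $p^{\rm hi}_j-z_j^2=2\mu|z_j|$, while $|p^{\rm hi}_i-z_i^2|\le\mu^2$. Integrate (9) along the segment from $z^2$ to $p^{\rm hi}$. On this segment $\sum_j(\Gamma\tilde p)_j\le2D$. Using $\min(1,x)\le\sqrt x$, Cauchy–Schwarz and Lemma 6,

$$|\Phi(p^{\rm hi})-\Phi(z^2)|\le CG\big(\mu^2+\mu\sqrt{\rho D}\,\|z_{-i}\|\big)\lesssim G\Big(\frac e{\sqrt\kappa}+\nu+\frac1\kappa\Big). \tag{11}$$

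Lemma 6 also gives $\|z^2-\mathbf e_i\|_1\le2e^2+3\nu$. Hence

$$\Phi(z^2)\ge G_i-CG(e^2+\nu). \tag{12}$$

For an upper bound, we first show that mixing two concepts loses gain:

$$\Phi\Big(\frac{\mathbf e_j+\mathbf e_{j'}}2\Big)\le\frac{G_j+G_{j'}}2-c\gamma\qquad(j\ne j'). \tag{13}$$

Assume $\lambda_j\le\lambda_{j'}$ and let $\tau=cd/k$. By (3), with probability at least $ck/m$ we have $X_{j'}\in[-1/2,0]$ and $X_j\ge X_{j'}+\tau$. The midpoint gap $\frac12\omega(x)+\frac12\omega(x+s)-\omega(x+s/2)$ is always nonnegative, and it is nondecreasing in $s\ge0$. For $x\in[-1/2,0]$ and $s=\tau$, it is at least $\tau^2/(32(1+\tau)^{3/2})$. The expected gap is thus at least

$$c\,\frac km\min\big\{(d/k)^2,\sqrt{d/k}\big\}=c\gamma .$$

This proves (13). Since $\Phi\ge0$, it also shows that $G_1\ge c\gamma$.

Now take $i$ to be a concept nearest to $u$, and let $\bar p=z^2/(1+\nu)$. By Lemma 6,

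$$\|\bar p\|_1\le1,\qquad\max_j\bar p_j\le\langle\hat v_i,u\rangle^2\le1-e^2/2,\qquad \bar p_i\ge1-e^2-2\nu .$$

Add an index $0$ with $\mathbf e_0=0$ and weight $\bar p_0=1-\|\bar p\|_1$. Then

$$\bar p=\sum_{j,j'\ge0}\bar p_j\bar p_{j'}\,\frac{\mathbf e_j+\mathbf e_{j'}}2 .$$

Unless $j=j'\ge1$, the value of $\Phi$ at this midpoint is at most $G_1-c\gamma$. This follows from (13), or from the bound $G_1/2$ when an index is $0$. By convexity,

$$\Phi(\bar p)\le G_1-c\gamma\Big(1-\sum_{j\ge1}\bar p_j^2\Big)-\bar p_i^2\,G_1\Delta_i .$$

The bracket is at least $e^2/2$. If $e^2\le1/4$ then $\bar p_i\ge1/2$, and otherwise $\Delta_i\le4e^2$. Using (9) to return from $\bar p$ to $z^2$, we obtain, for the nearest concept $i$,

$$\Phi(z^2)\le G_1-c\gamma(e^2+\Delta_i)+CG\nu. \tag{14}$$

**Step 3: the small overlaps.** For $x\in\mathbb R^d$ define

$$f(x)=\Phi\Big(\big(\min(\langle a_j,x\rangle^2,\mu^2)\big)_{j\le m}\Big),$$

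so that $\Phi(p^{\rm lo})=f(M^{-1/2}u)$. By (8), this expression is $\Lambda_0$-Lipschitz in each of the numbers $\min(|\langle a_j,x\rangle|,\mu)$, where $\Lambda_0=CG\rho D\mu^3$. Put

$$\Lambda=\Lambda_0\sqrt m\lesssim G\sqrt{m/d}\,/\kappa .$$

Let $F_0$ be the mean of $f(x)$ over $\bar A$ for a fixed unit $x$. It does not depend on $x$, and $F_0=o(1)$ by (6).

Fix distinct unit vectors $x,x'$. Apply the reflection that swaps them to each $a_j$ independently with probability $1/2$. This preserves the law of $\bar A$ and each number $|\langle a_j,x-x'\rangle|$. As a function of these coin flips, $f(x)-f(x')$ has mean zero, because reversing all coins changes its sign. Coin $j$ changes it by at most $2\Lambda_0|\langle a_j,x-x'\rangle|$. McDiarmid's inequality gives

$$\mathbb P\big(|f(x)-f(x')|>t\Lambda_0\|\bar A^\top(x-x')\|\big)\le2\exp(-t^2/2).$$

Take $t=C\sqrt{d\ell}$ and a union bound over pairs in a $d^{-2}$-net. Off the net, use the deterministic Lipschitz constant $\Lambda\|\bar A\|\le C\Lambda d$. With high probability, for all unit $x,x'$,

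$$|f(x)-f(x')|\lesssim\Lambda\big(\|x-x'\|+1/d\big). \tag{15}$$

Each overlap affects $f$ by at most $\Lambda_0\mu$. Given $a_i$, the overlaps $\langle a_j,a_i\rangle$ for $j\ne i$ are independent and have the same law as for a fixed unit vector. McDiarmid's inequality therefore gives, with high probability and for all $i$,

$$|f(a_i)-F_0|\lesssim\Lambda/\sqrt d. \tag{16}$$

Now let $i$ be arbitrary. Since $f$ is even, we may assume $\|u-\hat v_i\|=e$. Put $x=M^{-1/2}u$. We have $\hat v_i^\top M\hat v_i=\|v_i\|^{-2}=1+O(\nu)$ and $M^{-1}=2I-M+O(d/m)$. Hence

$$\big|\|x\|-1\big|\le C\big(\nu+d/m+e\sqrt{d/m}\big),\qquad \big\|x/\|x\|-a_i\big\|\le C\big(e+\sqrt{d/m}\big).$$

Normalizing $x$ changes each clipped overlap by at most $2\mu\big|\|x\|-1\big|$. It thus changes $f$ by $\lesssim\Lambda\sqrt{m/d}\,\big|\|x\|-1\big|$. Combining this with (15), (16) and $\nu\lesssim m^{-1/2}+d/m$ gives

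$$|\Phi(p^{\rm lo})-F_0|\lesssim\Lambda\big(e+\sqrt{d/m}+d^{-1/2}\big). \tag{17}$$

**Step 4: collecting errors.** We have $d^{-1/2}\le\sqrt\eta$ and

$$\frac\Lambda\gamma\lesssim\sqrt{\frac m{\kappa^3}}\le\sqrt\eta,\qquad \frac G{\gamma\sqrt\kappa}=\frac{\sqrt d}\kappa\le\sqrt\eta,\qquad \frac\Lambda\gamma\sqrt{\frac dm}\lesssim\frac G{\gamma\kappa}\le\frac d{\kappa^2}\le\eta .$$

So the errors in (7), (10), (11) and (17), together with $G\nu$, total $\lesssim\gamma(e\sqrt{\eta'}+\eta')$. Set

$$h_*=\sqrt{2/\pi}\,(1-F_0-G_1)-C(D\ell)^C\gamma\eta'$$

with $C$ large. Then $h_*=\sqrt{2/\pi}-o(1)$. For the lower bound in (5), use (14) and absorb the error linear in $e$ into half of $c\gamma e^2$ by the arithmetic–geometric mean inequality. For the upper bound, use (12) and $G_1-G_i\le CG\Delta_i$. ∎

### A.4 Proofs of Theorems 1(a) and 2(a)

Suppose nonzero vectors $f_1,\dots,f_n$ satisfy $\sum_jf_jf_j^\top=I$, and let $\hat f_j=f_j/\|f_j\|$. Decoder columns $\hat f_j$ and encoder rows $\|f_j\|^2\hat f_j^\top$ reconstruct exactly, at cost

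$$\beta_0=\sum_j\|f_j\|^2h(\hat f_j).$$

We have $\sum_j\|f_j\|^2=d$, and $h_*\le h\le\sqrt{2/\pi}$ by Lemma 7 and Jensen's inequality. Thus $\beta_0=(\sqrt{2/\pi}-o(1))d$.

**Lemma 8.** *Suppose $\beta_0\le d(h_*+\gamma\zeta)$, $K\ge n$ and $\beta=\alpha\beta_0$ with $0<\alpha\le1$. For a global minimizer, put $\bar r_t=r_t/\alpha$ and $T=\sum_t\bar r_tq_tu_t^\top$. Then*

$$d\le\sum_t\bar r_t\le d(1+2\gamma\zeta),\qquad \sum_t\bar r_t\|q_t-u_t\|^2\le4d\zeta,\qquad\sum_t\bar r_t\psi(q_t)\le Cd\zeta .$$

*If $\alpha\ge\gamma$, then also $\|T-I\|_F^2\le4d\zeta$.*

*Proof.* The vector $y$ is symmetric and white. Whatever the biases, the loss is therefore at least $\|I-\alpha T\|_F^2$ and the $\ell_1$ cost is at least $\sum_tr_th(u_t)$.

Scaling the frame's encoder by $\alpha$ gives a feasible point with loss $(1-\alpha)^2d$. Expanding $\|I-\alpha T\|_F^2\le(1-\alpha)^2d$ gives

$$\alpha\|T-I\|_F^2\le2(1-\alpha)(\operatorname{tr}T-d). \tag{18}$$

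In particular $\operatorname{tr}T\ge d$. For $\alpha=1$, this holds because $T=I$. Since $q_t$ and $u_t$ are unit vectors,

$$\sum_t\bar r_t=\operatorname{tr}T+\tfrac12\sum_t\bar r_t\|q_t-u_t\|^2.$$

Insert this and (5) into the constraint $\sum_t\bar r_th(u_t)\le\beta_0$:

$$h_*(\operatorname{tr}T-d)+\frac{h_*}2\sum_t\bar r_t\|q_t-u_t\|^2+c\gamma\sum_t\bar r_t\psi(u_t)\le d\gamma\zeta .$$

All three terms are nonnegative, $h_*\ge1/2$ and $\gamma\le1$. The claims follow, using $\psi(q)\le2\psi(u)+2\|q-u\|^2$ and (18). ∎

For Theorem 1, take $f_j=\sqrt{\lambda_j}\,v_j$ for $j\le m$. Equal marginals give $\Delta_j=0$ and $\nu\lesssim m^{-1/2}$. By (5), Lemma 8 applies with $\zeta\lesssim\eta$.

For Theorem 2, let $M^{(n)}=\frac dn\sum_{j\le n}a_ja_j^\top$ and take $f_j=\sqrt{d/n}\,(M^{(n)})^{-1/2}a_j$ for $j\le n$. The salience order does not depend on $\bar A$, so $\|M^{(n)}-I\|\le C\sqrt{d/n}$ with high probability. Hence $\operatorname{dist}_j(\hat f_j)^2\le Cd/n$. By (5), Lemma 8 applies with $\zeta\lesssim\eta_n$.

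In both cases $s_t\le\bar r_t/d$, which proves part (a). ∎

### A.5 Proofs of Theorems 1(b) and 2(b)

**Lemma 9.** *Let $m\le d^{2-\varepsilon}$. With probability $1-o(1)$, for every $J\subseteq[m]$ and $\chi\in[-1,1]^J$ there is a symmetric $Z$ with $\hat v_j^\top Z\hat v_j=\chi_j$ for $j\in J$ and*

$$\|Z\|_F\le C\sqrt{|J|},\qquad\|Z\|\le C(1+\ell|J|/d),\qquad|\operatorname{tr}Z|\le Cd\sqrt{|J|/m}.$$

*Proof.* We use Theorem 5.62 of Vershynin (2012). If $\varphi_1,\dots,\varphi_m\in\mathbb R^N$ are independent unit vectors with $\mathbb E\varphi_j\varphi_j^\top=I/N$ and $m\le N$, then

$$\mathbb E\|\mathrm{Gram}(\varphi)-I\|\le C\Big(\log m\cdot\mathbb E\max_j\sum_{i\ne j}\langle\varphi_i,\varphi_j\rangle^2\Big)^{1/2}.$$

The matrices $a_ja_j^\top-I/d$ have squared Frobenius norm $1-1/d$. After scaling, they are isotropic in the space of traceless symmetric matrices, on which the orthogonal group acts irreducibly. Their Gram matrix is $\Theta_{ij}=\langle a_i,a_j\rangle^2-1/d$. The right side above is $O(\sqrt{m\ell^3}/d)=o(1)$, so $\Theta\succeq I/2$ with high probability.

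Solve $\Theta_{JJ}\,\theta=(\|v_j\|^2\chi_j)_{j\in J}$, and set

$$Z_0=\sum_{j\in J}\theta_j(a_ja_j^\top-I/d),\qquad Z=M^{1/2}Z_0M^{1/2}.$$

Then $v_j^\top Zv_j=a_j^\top Z_0a_j=\|v_j\|^2\chi_j$. We have $\|\theta\|\le4\sqrt{|J|}$, so $\|\theta\|_1\le4|J|$ and $\|Z_0\|_F^2=\theta^\top\Theta_{JJ}\theta\le C|J|$.

The off-diagonal entries of $\Theta$ are $O(\ell/d)$. Each row of the linear system therefore gives $\|\theta\|_\infty\le C(1+\ell|J|/d)$. For $x=M^{-1/2}u$ with $u$ a unit vector, Lemma 6 gives

$$|x^\top Z_0x|\le2\|\theta\|_\infty+(\mu^2+2/d)\|\theta\|_1 .$$

This bounds $\|Z\|$. Finally, $Z_0$ is traceless, so $|\operatorname{tr}Z|=|\langle Z_0,M-I\rangle|\le Cd\sqrt{|J|/m}$. ∎

**Lemma 10.** *In Lemma 8, suppose $\alpha\ge\gamma$. Let vectors $x_t$ satisfy $\sum_t\bar r_t\|x_t-q_t\|^2\le d\zeta'$ for some $\zeta'\ge\zeta$. Then every symmetric $Z$ satisfies*

$$\Big|\sum_t\bar r_t\,x_t^\top Zx_t-\operatorname{tr}Z\Big|\le C\big(\|Z\|_F\sqrt{d\zeta'}+\|Z\|\,d\zeta'\big).$$

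*Proof.* Put $o_t=(q_t+u_t)/2$. Then $\sum_t\bar r_to_to_t^\top=I+E+R$, where

$$E=\tfrac12(T+T^\top)-I,\qquad R=\tfrac14\sum_t\bar r_t(q_t-u_t)(q_t-u_t)^\top\succeq0.$$

Lemma 8 gives $\|E\|_F\le2\sqrt{d\zeta}$ and $\operatorname{tr}R\le d\zeta$. Pairing this identity with $Z$ proves the claim with $o_t$ in place of $x_t$. Pairing it with $Z^2$ gives

$$\sum_t\bar r_t\|Zo_t\|^2\le\big(\|Z\|_F+\|Z\|\sqrt{d\zeta}\big)^2.$$

Also $\sum_t\bar r_t\|x_t-o_t\|^2\le4d\zeta'$. Expand $x_t^\top Zx_t$ around $o_t$ and apply Cauchy–Schwarz to the cross term. ∎

In both theorems $\beta\ge d^2/m$ and $\beta_0\le d$, so $\alpha\ge d/m\ge\gamma$.

*Proof of Theorem 1(b).* Let $x_t$ be the signed concept direction assigned to $q_t$. Lemma 8 allows $\zeta'=C\zeta$. Let $P'_j$ be the sum of $\bar r_t/d$ over the latents assigned to concept $j$.

Here $\lambda_j=d/m$, so (4) gives

$$\frac{\operatorname{tr}Z}d=\sum_j\frac{\|v_j\|^2}m\,\hat v_j^\top Z\hat v_j .$$

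Apply Lemmas 9 and 10 with $J=[m]$ and $\chi_j=\operatorname{sign}(P'_j-\|v_j\|^2/m)$. This yields

$$\sum_j\Big|P'_j-\frac{\|v_j\|^2}m\Big|\lesssim\sqrt{\frac{m\eta}d}+\frac{m\eta}d .$$

Since $m\le\kappa^2$ and $\kappa\le d$,

$$\frac{m\eta}d=\frac m{\kappa^2}+\frac{m^2}{d\kappa^3}+\sqrt{\frac m{d\kappa}}\le3\sqrt{\frac m{\kappa^2}} .$$

Replacing $P'_j$ by $P_j$ costs at most $2\gamma\zeta$ in total. Replacing $\|v_j\|^2$ by $1$ costs at most $\nu$. Both are within the stated bound. ∎

*Proof of Theorem 2(b).* Let $J$ be the set of concepts within distance $1/\ell$ of a live decoder column. It is nonempty by part (a). Let $x_t$ be a vector in $\{\pm\hat v_j:j\in J\}$ nearest to $q_t$.

For every live $t$ we have $\|x_t-q_t\|^2\le2\ell^2\operatorname{dist}(q_t)^2$. Indeed, either a nearest concept lies in $J$, or $\operatorname{dist}(q_t)>1/\ell$. We may therefore take $\zeta'=C\ell^2\zeta\lesssim\eta_n$. Lemmas 9 and 10 with $\chi\equiv1$ give

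$$1\le\frac1d\sum_t\bar r_t\le C\Big(\sqrt{\frac{|J|}m}+\sqrt{\frac{|J|\zeta'}d}+\zeta'+\frac{\ell|J|\zeta'}d\Big).$$

Since $\zeta'=o(1)$, we get $|J|\ge c\min\{m,\ d/(\ell\zeta')\}$. Finally $d/\eta_n\le n\le m$, so $|J|\gtrsim d/\eta_n$. ∎

### A.6 Proof of Theorem 3

Szarek (1976) proved that, for independent uniform signs $\epsilon_j$ and real $x\neq0$,

$$\mathbb E\Big|\sum_jx_j\epsilon_j\Big|\ge\|x\|/\sqrt2 .$$

Equality holds only if $x$ has exactly two nonzero entries, of equal modulus.

The shifts are uncorrelated and $A$ is injective. After an isometry we may therefore assume $y_j=\delta^c_j/\sqrt{\mathbb E(\delta^c_j)^2}$ and $\hat v_j=\mathbf e_j$. Let $\varrho_j=\mathbb E|y_j|>0$.

Given the context, $y_j$ is symmetric and vanishes with probability at least $1/2$. It thus has the law of $R_j(\epsilon_j+\epsilon_j')$ for some $R_j\ge0$ independent of two uniform signs. Conditional independence lets us use this representation jointly, with all signs independent of $R=(R_j)$. Moreover $\mathbb ER_j=\varrho_j$.

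Write $\circ$ for the entrywise product. Szarek's inequality and then Jensen's inequality give

$$h(u)\ge\mathbb E\|u\circ R\|\ge\|u\circ\varrho\|. \tag{19}$$

If equality holds throughout, then $u\circ R$ almost surely has at most one nonzero entry. In that case $h(u)=\|u\circ\varrho\|_1$, so equality forces $u$ to have only one nonzero entry.

Choose $\tau\ge0$ with $\sum_j\varrho_j(1-\tau\varrho_j)_+=\beta$. With the convention $1/0=\infty$, put

$$T_0=\operatorname{diag}\big((1-\tau\varrho_j)_+\big),\qquad B=\operatorname{diag}\big(\min(\varrho_j,1/\tau)\big).$$

Then $T_0$ is realized by a feasible SSAE, $I-T_0=\tau B$ and $\langle B,T_0\rangle=\beta$. For any feasible SSAE with $T=W_dW_e$, (19) gives

$$\langle B,T\rangle=\sum_tr_t\,q_t^\top Bu_t\le\sum_tr_t\|u_t\circ\varrho\|\le\sum_tr_th(u_t)\le\beta . \tag{20}$$

Its loss is at least

$$\|I-T\|_F^2=\|I-T_0\|_F^2+2\tau\big(\beta-\langle B,T\rangle\big)+\|T-T_0\|_F^2 .$$

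Every minimizer thus has $T=T_0$, and equality holds throughout (20). For each live latent this forces $u_t=\pm\mathbf e_j$ and $q_t=u_t$. Concept $j$ occurs exactly when $\tau\varrho_j<1$. This holds for all $j$ when $\beta$ is close to $\beta_*$. ∎

### A.7 Proof of Proposition 4 and the finite-sample claim

*(a)* Biases can be set to zero, as in Lemma 8. The budget then bounds the $r_t$, so a minimizer exists by compactness. Fix its $q_t$, its $u_t$ and $T=W_dW_e$. Minimize $\sum_tr_th(u_t)$ over $r\ge0$ subject to $\sum_tr_tq_tu_t^\top=T$. This linear program has at most $d^2$ equations, so it has an optimal solution with at most $d^2$ nonzero entries. That solution is again a global minimizer of (1). If $m\ge2d^2$, at least half of its $P_j$ vanish.

*(b)* By (4), the correlation of $\langle u,y\rangle$ with $\delta^c_j$ is $\sqrt{\lambda_j}\langle v_j,u\rangle$ for unit $u$. Apply (3) and Lemma 5.

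*(c)* Let $\delta^c_1,\delta^c_2$ be independent copies of a Bernoulli–Gaussian variable, and let $A_1,A_2$ be linearly independent unit vectors. Exact reconstruction with the true directions costs at least $2\mathbb E|\delta^c_1|$. On the other hand,

$$\delta^z=(\delta^c_1+\delta^c_2)\frac{A_1+A_2}2+(\delta^c_1-\delta^c_2)\frac{A_1-A_2}2 .$$

After normalizing the columns, this representation costs at most $(1+\|A_1-A_2\|/2)\,\mathbb E|\delta^c_1+\delta^c_2|$. Since $\mathbb E|\delta^c_1+\delta^c_2|<2\mathbb E|\delta^c_1|$, it is strictly cheaper when $A_1$ and $A_2$ are close. ∎

*Finite samples.* Work in the coordinates (4), and take $N\ge d^{13}$ pairs. We have not optimized this exponent. By (3) and (6), for unit $u$,

$$\mathbb E\langle u,y\rangle^4=3\big(1+\mathbb E\langle p,X\rangle^2\big)\le C\sqrt d .$$

The empirical second-moment matrix $\hat\Sigma$ of $y$ therefore satisfies $\mathbb E\|\hat\Sigma-I\|_F^2\le Cd^{5/2}/N$. Symmetrization and contraction bound the expected uniform deviation of the empirical version of $h$ on the sphere by $C\sqrt{d/N}$.

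With high probability, sampling and empirical whitening thus change $h$ uniformly by at most $d^{-5}\le\gamma\eta$. Undoing the empirical whitening changes a decoder direction by $O(d^{-5})$. Hence (5) persists after lowering $h_*$ by $\gamma\eta$. The empirical law, with both orders of each pair, is symmetric and is white after empirical whitening. The arguments of A.4 and A.5 therefore apply to it. ∎
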